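# First-Order Corecursive Resolution on Two Counters: Loops, Bouncers and Nothing Else

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corecursive resolution replaces an infinite derivation by a finite proof of a coinductive lemma. Fu, Komendantskaya, Schrijvers and Pond gave a two-clause program that diverges without looping, and expected finite evidence for it to require equality axioms. We ask which diverging queries can be proved by lemmas alone. We answer this for *two-counter programs*: non-overlapping, single-premise clauses over binary predicates, zero and successor, with no existential variables and no variable repeated in an atom.

A diverging derivation of such a program either loops, or moves a number back and forth between the counters, multiplying it by a rational (up to bounded error) at each pass. We prove that the query has a proof with first-order lemmas, of any implicational depth, exactly when it loops or the accumulated multipliers take finitely many values. In the second case one lemma with quantified Horn premises suffices, and Horn lemmas do not. The example of Fu et al. therefore needs no equality axioms. Moving one successor symbol in it gives a program with a query that has no first-order proof, although it has a proof from two equality axioms.

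**Keywords:** Horn Clause Logic, Corecursive Resolution, Type Classes, Counter Machines, Higher-Order Model Checking.

## 1 Introduction

A query to a Horn clause program can be coinductively true even though resolution never finishes. Corecursive resolution [7] handles such a query by proving a lemma with a guarded fixed point. The evidence for the lemma is a finite program that unfolds to the infinite derivation. In [7] the lemmas are Horn formulas, and they are found by inspecting loops.

That paper closes with a program $\Phi_D$ in which there is no loop to inspect:

$$\kappa_1 : D\ n\ (S\ m) \Rightarrow D\ (S\ n)\ m \qquad\qquad \kappa_2 : D\ (S\ m)\ Z \Rightarrow D\ Z\ m$$

Writing numbers for numerals, the query $D\ Z\ Z$ gives

$$D\,0\,0 \to D\,1\,0 \to D\,0\,1 \to D\,2\,0 \to D\,1\,1 \to D\,0\,2 \to D\,3\,0 \to \cdots$$

Fu et al. expect that finite evidence needs equality axioms, and they obtain it from a type family for addition. Fu [6] later obtained it by quantifying over term contexts.

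Neither extension is necessary. Let

$$G(x) \;=\; \forall y.\ D\ (S\ y)\ x \Rightarrow D\ x\ y .$$

The clause $\kappa_2$ proves $G(Z)$. If $g$ proves $G(x)$, then $g^+ = \lambda\alpha.\,\kappa_1\,(g\,(\kappa_1\,\alpha))$ proves $G(S\,x)$. Hence

$$e \;=\; \mu f.\,\lambda g.\ \kappa_2\,\big(g^+\,(\kappa_1\,(f\ g^{++}))\big) \;:\; \forall x.\ G(x) \Rightarrow D\ Z\ x ,$$

and $e\ \kappa_2$ proves $D\ Z\ Z$. The lemma is first-order. It leaves Horn logic only by having a quantified implication as its premise.

Now move one $S$ from the second clause to the first, obtaining $\Phi_{Dbl}$:

$$\kappa_1 : D\ n\ (S\ (S\ m)) \Rightarrow D\ (S\ n)\ m \qquad\qquad \kappa_2 : D\ m\ Z \Rightarrow D\ Z\ m$$

The query $D\ Z\ (S\ Z)$ diverges in much the same way, and its infinite evidence is again the unfolding of a small simply typed term. Yet we will see that no first-order lemmas prove it, however deeply their implications are nested. Explaining the difference raises three questions.

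*1. How can a program with two counters diverge?* Section 3 shows that a derivation which does not loop consists of *sweeps*, each emptying one counter into the other at a rational ratio. The query *bounces* if the partial products of these ratios take finitely many values, and it *rescales* otherwise.

*2. Which lemmas prove the provable queries?* Section 4 constructs one lemma with quantified Horn premises for every bouncing query. It also shows that Horn lemmas prove only looping queries.

*3. How can all lemmas be ruled out at once?* Section 5 runs a proof on a heap, where each occurrence of $S$ is a cell with an identity. Higher-order model checking decides whether the cells can be coloured in a prescribed way. For a rescaling query, this would decide the halting problem.

Together these give a complete classification for two-counter programs (Theorem 1). Sections 6 and 7 discuss earlier work and the limits of the result. The two longer proofs are in the appendices.

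## 2 Preliminaries: First-Order Lemmas and Two-Counter Programs

We use the most liberal calculus of [7], the type system of its Appendix B. It contains corecursive resolution with Horn lemmas.

**Definition 1 (Syntax).**

$$\begin{array}{lll}
\text{Term} & t &::=\ x \mid K \mid t\ t' \\
\text{Atom} & A,B &::=\ P\ t_1 \dots t_n \\
\text{Formula} & F &::=\ A \mid F \Rightarrow F' \mid \forall x.F \\
\text{Evidence} & e &::=\ \kappa \mid \alpha \mid e\ e' \mid \lambda\alpha.e \mid \mu\alpha.e
\end{array}$$

Atoms have *order* $0$, quantifiers do not change the order, and $\mathrm{ord}(F\Rightarrow F') = \max(\mathrm{ord}(F)+1,\mathrm{ord}(F'))$. Horn formulas have order at most $1$.

**Definition 2 (First-Order Proofs).**

$$\frac{(a:F)\in\Phi}{\Phi\vdash a:F}\qquad
\frac{\Phi\vdash e:F\Rightarrow F'\quad \Phi\vdash e':F}{\Phi\vdash e\,e':F'}\qquad
\frac{\Phi,\alpha:F\vdash e:F'}{\Phi\vdash\lambda\alpha.e:F\Rightarrow F'}$$

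$$\frac{\Phi\vdash e:F\quad x\notin \mathrm{FV}(\Phi)}{\Phi\vdash e:\forall x.F}\qquad
\frac{\Phi\vdash e:\forall x.F}{\Phi\vdash e:F[t/x]}\qquad
\frac{\Phi,\alpha:F\vdash e:F\quad \mathrm{HNF}(e)}{\Phi\vdash\mu\alpha.e:F}$$

The guard $\mathrm{HNF}(e)$ requires $e$ to have the form $\lambda\underline{\alpha}.\,\kappa\ \underline{e}$.

Clauses are universally closed. A *proof* of a query $A$ is a derivation of $\Phi\vdash e:A$. It may use any formulas, including ones with new constants and predicates, but no new axioms.

Weak head reduction contracts a $\beta$-redex or unfolds a $\mu$ in head position. It preserves types and guards. The following is a case of a result in [7, Appendix B].

**Lemma 1 (Productivity).** *If $\Phi$ is a program and $\Phi\vdash e:A$, then weak head reduction takes $e$ to a term $\kappa\ \underline{e}$.*

*Proof.* Erasing terms and quantifiers gives a simple typing, so $\beta$-steps alone cannot continue for ever. After the first $\mu$-step the term has the form $(\lambda\underline\alpha.\,\kappa\ \underline e)\ \underline{e}'$, which allows only finitely many more steps. A closed weak head normal form of atomic type is headed by a constant. ∎

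**Definition 3 (Two-Counter Program).** A *two-counter program* is a finite set of clauses $\kappa: B\Rightarrow A$ such that:

- $A$ and $B$ are binary atoms whose arguments have the form $S^i x$ or $S^i Z$;
- no variable occurs twice in $A$ or twice in $B$, and every variable of $B$ occurs in $A$;
- no two heads have a common instance.

A *query* is a binary atom whose arguments are numerals.

These programs include $\Phi_D$, $\Phi_{Dbl}$ and the usual encodings of Minsky's two-counter machines [12]. We write $i+x$ for $S^i x$, and $A\to B$ for one step of resolution by matching. A sequence $A\to^+B$ with clauses $\kappa_1,\dots,\kappa_j$ yields evidence $\lambda\alpha.\,\kappa_1(\cdots(\kappa_j\,\alpha))$ for $B\Rightarrow A$.

Each query has a unique maximal resolution sequence, its *run*. The sequence of clauses used is its *trace*. By Lemma 1, the evidence of any proof unfolds to the trace. A query *diverges* if its run is infinite. It *loops* if its run contains an instance of an atom $B$ with $B\to^+\sigma B$ for some substitution $\sigma$.

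## 3 Sweeps and Gains

This section describes the runs that diverge without looping.

A clause may exchange its two arguments, so we first fix the identity of the counters. A *state* $q$ is a predicate together with an ordering of its arguments. Thus the *configuration* $q\langle m,n\rangle$ denotes either $P\,m\,n$ or $P\,n\,m$. Let $Q$ be the set of states.

Given an ordering of the head of a clause, we can order its body so that each argument is either ground or has the variable of the corresponding head argument. Fix such a choice. When the body argument is ground, we say that the step *resets* that counter.

Let $d\ge1$ bound the exponents of $S$ in $\Phi$. A counter is *low* if its value is at most $d$, and *high* otherwise. A reset makes a counter low, and any other step changes it by at most $d$. The clause that applies depends only on the state, on which counters are low, and on their values. This gives the following property.

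**(Shift)** If a counter is high throughout a segment of the run, adding a variable to it in every configuration gives a resolution sequence with the same clauses. If both counters are high, this can be done to both at once.

**Definition 4 (Sweep, Phase).** An *excursion* is a segment of the run whose first and last configurations have a low counter and whose inner configurations have none. It is a *sweep* if only one counter, the *target*, is low at its start, and only the other, the *source*, is low at its end. A *phase* runs from the start of one sweep to the start of the next. Its part after the sweep is the *turn*.

We write $W_k$ for the value of the source at the start of phase $k$. We write $s_k$ for the rest of that configuration: the state, which counter is low, and its value.

**Lemma 2 (Sweeps).** *Suppose the query diverges and does not loop. After a finite prefix is discarded, the run consists of phases $0,1,2,\dots$ in alternating directions, $W_k\to\infty$, and the following hold with bounds independent of $k$.*

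1. *Sweep $k$ consists of a bounded prefix followed by repetitions of one simple cycle of states, the last possibly incomplete. The cycle lowers the source by some $p>0$ and raises the target by some $p'>0$. Call $r_k=p'/p$ the ratio. The source is not reset during the sweep, the target is high from the first step to the end of the phase, and the turn has bounded length.*
2. *Phase $k$ has $\tau_k=\Theta(W_k)$ steps. After $\xi\tau_k$ of them the source is $(1-\xi)W_k+O(1)$ and the target is $\xi r_kW_k+O(1)$. In particular $W_{k+1}=r_kW_k+O(1)$.*
3. *Let $N$ be a common multiple of the finitely many numbers $p$. Then $s_k$ and $W_k \bmod N$ determine $s_{k+1}$, $r_k$ and $W_{k+1}-r_kW_k$.*

The proof is in Appendix A.

**Definition 5 (Gain).** The $k$-th *gain* is $g_k=r_0r_1\cdots r_{k-1}$. A diverging query that does not loop *bounces* if the set of gains is finite, and *rescales* otherwise.

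This does not depend on the discarded prefix. In $\Phi_D$ every ratio is $1$, so $D\ Z\ Z$ bounces. In $\Phi_{Dbl}$ every ratio is $2$, so $D\ Z\ (S\ Z)$ rescales.

**Lemma 3 (Gains).**

1. *If the query bounces, there are an even $\pi>0$ and positive multiples $u_i$ of $N$ such that, for all large $i$,*
$$s_{i+\pi}=s_i,\qquad W_{i+\pi}=W_i+u_i,\qquad u_{i+1}=r_iu_i,\qquad u_{i+\pi}=u_i .$$
2. *If the query rescales, then for every $T$ there is an $L$ such that any $L$ consecutive gains take more than $T$ values.*

*Proof.* Suppose that, for some $T$, there are arbitrarily long intervals on which the gains take at most $T$ values. We show that the gains are ultimately periodic and that the conclusion of (1) holds. This proves both parts.

Within such an interval, a quotient of two gains is a product of fewer than $T$ factors, each a ratio or its inverse. These quotients therefore have a common denominator $K$ that depends only on $T$ and $\Phi$. A long enough interval contains $j<k$ with
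$$s_j=s_k,\qquad g_j=g_k,\qquad W_j\equiv W_k \pmod{NK}.$$
Put $\pi=k-j$, which is even because $s_j=s_k$. Put $u_i=(W_k-W_j)\,g_i/g_j$, which is a multiple of $N$ for $j\le i\le k$.

We claim that $s_{i+\pi}=s_i$, $g_{i+\pi}=g_i$ and $W_{i+\pi}=W_i+u_i$ for all $i\ge j$. This holds for $i=j$. If it holds up to $i$, then $u_i$ is one of $u_j,\dots,u_k$, so $W_{i+\pi}\equiv W_i \pmod N$. Lemma 2(3) then gives the claim for $i+1$. Finally, $u_i>0$ because $W_i\to\infty$. ∎

We can now state the main result.

**Theorem 1 (Classification).** *Let $A$ be a diverging query of a two-counter program.*

1. *If $A$ loops, it has a proof whose only coinductive lemma is a universally quantified atom.*
2. *If $A$ bounces, it has a proof with one coinductive lemma, of order $2$. It has no proof in which all formulas have order at most $1$.*
3. *If $A$ rescales, it has no proof.*

## 4 Lemmas for Loops and Bouncers

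Suppose $B\to^+\sigma B$ with clauses $\kappa_1,\dots,\kappa_j$. Then $\mu\alpha.\,\kappa_1(\cdots(\kappa_j\,\alpha))$ proves the universal closure of $B$, which gives Theorem 1(1). On two counters, Horn lemmas achieve nothing more.

**Theorem 2 (Horn Lemmas).** *If a diverging query of a two-counter program has a proof in which all formulas have order at most $1$, then it loops.*

*Proof.* We first recall the standard argument that the trace is ultimately periodic. After erasing terms and quantifiers, every $\lambda$-bound variable has base type. So $\lambda$-lifting turns the evidence into finitely many equations $f\,\underline\alpha=e_f$, with parameters of base type and unary constants $\kappa$.

Inline every $f$ whose unfolding is a finite word of constants applied to a parameter. The unfolding of a remaining symbol never reaches a parameter. Its equation has the form $f\,\underline\alpha=\kappa_1(\cdots\kappa_j(f'\,\underline e))$, where $f'$ is also a remaining symbol. Following these equations gives an ultimately periodic trace.

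The sequence of states is then ultimately periodic as well. Over one common period, each counter is either reset, and so stays bounded, or changes by a fixed amount. If the query did not loop, each counter would be low infinitely often by Lemma 2. Both would then be bounded, contradicting $W_k\to\infty$. ∎

The formula $G(x)$ of the introduction describes a round trip to the bottom of one counter. What the other counter holds is irrelevant to the trip, so it can be quantified. A general bouncer needs one such formula for each round trip in its period.

**Theorem 3 (Bouncers).** *Every bouncing query of a two-counter program has a proof with one coinductive lemma, whose premises are universally quantified Horn formulas.*

*Proof.* Renumber the phases so that Lemma 3(1) holds from $0$ on, with $W_0$ large. By symmetry, assume that even sweeps have the first counter as source.

For $0\le i<\pi$, choose a configuration $q_i\langle m_i,n_i\rangle$ in the cyclic part of sweep $i$, with $m_i,n_i>d+d|Q|$. Put
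$$B_i(x,y)=q_i\langle m_i+x,\ n_i+y\rangle,\qquad B_\pi(x,y)=B_0(u_0+x,\ y).$$
Sweep $\pi$ starts like sweep $0$ with $u_0$ added to the source, so it passes through $B_\pi(Z,Z)$.

Running the cycle of sweep $i$ exactly $u_i/p$ times keeps both counters high. By (Shift),
$$\begin{aligned}
B_i(u_i+x,\ y)&\to^+B_i(x,\ u_{i+1}+y) &&(i\text{ even}),\\
B_i(x,\ u_i+y)&\to^+B_i(u_{i+1}+x,\ y) &&(i\text{ odd}).
\end{aligned}\tag{1}$$
Between $B_i(Z,Z)$ and $B_{i+1}(Z,Z)$ the target of sweep $i$ stays high. By (Shift) again,
$$\begin{aligned}
B_i(Z,y)&\to^+B_{i+1}(Z,y)&&(i\text{ even}),\\
B_i(x,Z)&\to^+B_{i+1}(x,Z)&&(i\text{ odd}).
\end{aligned}\tag{2}$$

For even $i<\pi$, define
$$G_i(x,x')\;=\;\forall y.\ B_{i+1}(x',y)\Rightarrow B_i(x,y).$$
By (2), $G_i(Z,Z)$ is provable. Moreover,
$$G_i(x,x')\ \text{ implies }\ G_i(u_i+x,\ u_{i+2}+x').\tag{3}$$
Indeed, (1) reduces the goal $B_i(u_i+x,y)$ to $B_i(x,u_{i+1}+y)$. The hypothesis reduces this to $B_{i+1}(x',u_{i+1}+y)$, and (1) reduces that to $B_{i+1}(u_{i+2}+x',y)$.

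The lemma is
$$\forall x_0\,x_2\dots x_{\pi-2}.\ \ G_0(x_0,x_2)\Rightarrow G_2(x_2,x_4)\Rightarrow\cdots\Rightarrow G_{\pi-2}(x_{\pi-2},x_0)\Rightarrow B_{\pi-1}(x_0,Z).$$
Assume it coinductively, and assume its premises. Put $x_\pi=x_0$ and $x_i'=u_i+x_i$, so that $x'_\pi=x'_0$. By (3) we have $G_i(x_i',x_{i+2}')$ for every even $i<\pi$.

By (2), the goal resolves to $B_\pi(x_0,Z)=B_0(x_0',Z)$. This takes at least one clause, which supplies the guard. Using the formulas $G_i(x'_i,x'_{i+2})$ and (2) in turn, we reduce the goal successively to
$$B_1(x_2',Z),\quad B_2(x_2',Z),\quad B_3(x_4',Z),\quad\dots,\quad B_{\pi-1}(x_0',Z).$$
The last goal follows from the coinductive hypothesis at $x_0',\dots,x'_{\pi-2}$.

Taking every $x_i$ to be $Z$ proves $B_{\pi-1}(Z,Z)$, and the query resolves to this atom. ∎

Theorems 2 and 3 give Theorem 1(2).

## 5 Heap Semantics of Corecursive Evidence

A first-order proof mentions only boundedly many successors of each variable. We use this to run it on a heap, allocating those successors whenever a variable receives a value. Equal numerals may then be represented by different cells, but consecutive resolution steps always agree on their cells.

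Fix a proof of a diverging query. The map
$$[x]=x,\qquad [K]=Z,\qquad [t\ t']=S\,[t']$$
commutes with substitution and fixes the program and the query. So it sends proofs to proofs, and we may assume that every term is $S^jx$ or $S^jZ$. Replace by $Z$ any variable that is never bound.

Record the derivation as an explicitly typed term $M$, writing $\Lambda x.M$ for generalisation and $M\,t$ for instantiation. Let $h\ge d$ bound every exponent of $S$ in the derivation.

**Definition 6 (Heap Evidence).** A *heap* is a rooted tree of *cells*. A *chain* is a sequence $a=a_0a_1\dots$ in which each cell is a child of the previous one. We allow cells as arguments of atoms, and chains of $h+1$ cells as arguments of instantiations.

- $F[a/x]$ replaces each argument $S^jx$ of an atom by $a_j$.
- For a chain of $2h+1$ cells, $M[a/x]$ does this in all formulas of $M$, and replaces each instantiation argument $S^jx$ by the chain $a_j\dots a_{j+h}$.
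- There is one new typing rule: from $M:\forall x.F$ infer $M\,a:F[a/x]$.
- There is one new head reduction: $(\Lambda x.M)\,a\leadsto M[a^+/x]$, where $a^+$ extends $a$ by $h$ newly allocated cells.

The initial heap is one chain $a$ of $2h+1$ cells starting at the root. We apply $[a/Z]$ to the proof, the clauses and the query, treating $Z$ as a variable. Call the resulting term $M_0$. The *stack* of a cell is the path to it from the root.

**Lemma 4 (Cell Run).** *Head reduction yields terms $M_t:\hat A_t$ with $M_t\leadsto^*\kappa_t\ \underline a_t\ M_{t+1}$ for all $t\ge 0$. Here $\underline a_t$ is a list of chains and $\hat A_t$ is an atom over cells. Replacing each cell of $\hat A_t$ by its depth gives the $t$-th atom of the run. A step that does not reset a counter pushes or pops at most $d$ cells of that counter's stack, all of which occur in $\underline a_t$.*

*Proof.* The substitution $[a/x]$ preserves typing. The only case of interest is instantiation at $S^jx$, where
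$$(F[S^jx/y])[a/x]=(F[a/x])[a_j\dots a_{j+h}/y],$$
because both sides turn $S^iy$ into $a_{i+j}$. Exponents in formulas are at most $h$, so $F[a^+/x]=F[a/x]$. Hence the new reduction preserves types. So do $\beta$ and $\mu$, and no reduction creates a larger exponent. The terms we reduce are closed, so an instantiation argument at the head is always a chain.

Erasing quantifier steps maps head reduction to the reduction of Lemma 1. Only finitely many $\Lambda$-steps can occur in a row, since each removes a $\Lambda$. So $M_t$ reaches a fully applied constant $\kappa_t\ \underline a_t\ M_{t+1}$.

Its type exhibits $\hat A_{t+1}\Rightarrow\hat A_t$ as an instance of the clause $\kappa_t$ by chains. Taking depths gives a ground instance of that clause. This is the step of the run, because heads do not overlap. If the step does not reset a counter, the old and new cells of that counter are $a_i$ and $a_{i'}$ in one chain, with $i,i'\le d$. ∎

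Reduction never inspects a cell, so we may attach data to cells without affecting the run.

**Definition 7 (Log).** A *colouring* maps the cells of the whole run to a finite set $\Gamma$, with a fixed colour for the root. Its *log* is the infinite word that records, in order:

- each allocation, by the colour of the new cell (the initial cells other than the root count as allocated);
- each resolution step, by its clause, together with the colour and the value $\min(\text{depth},d+1)$ of each cell in $\underline a_t$.

We use Ong's theorem [13], in its form for the simply typed $\lambda$-calculus with fixed points [15]. Given a closed term of base type $o$ over first-order constants, and a sentence of monadic second-order logic (MSO), it is decidable whether the Böhm tree of the term satisfies the sentence.

**Lemma 5 (Colourings).** *Given $\Gamma$ and an MSO sentence $\varphi$ on infinite words, it is decidable whether the log of some colouring satisfies $\varphi$.*

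*Proof.* Let $\Delta=\Gamma\times\{0,\dots,d+1\}$. Represent its elements by the projections of type $\iota=o^{|\Delta|}\to o$, so that case analysis is application. Translate atoms to $o$, implications to function types, and $\forall x.F$ to a function of $h+1$ arguments of type $\iota$.

Take a constant $\mathsf{alloc}$ of arity $n=|\Gamma|$, where $\Gamma=\{\gamma_1,\dots,\gamma_n\}$. At each result type, define $\mathsf{new}$ by cases:
$$\mathsf{new}\ \langle\gamma,i\rangle\ f\ \underline y\;=\;\mathsf{alloc}\ \big(f\,\langle\gamma_1,i'\rangle\,\underline y\big)\cdots\big(f\,\langle\gamma_n,i'\rangle\,\underline y\big),\qquad i'=\min(i+1,d+1).$$
Translate $M\,(S^jx)$ to $M\,x_j\cdots x_{j+h}$, and translate $\Lambda x.M$ to
$$\lambda x_0\dots x_h.\ \mathsf{new}\ x_h\,\big(\lambda x_{h+1}.\ \cdots\ \mathsf{new}\ x_{2h-1}\,(\lambda x_{2h}.\,M)\big).$$
Create the initial chain with $\mathsf{new}$ in the same way. Translate $\kappa$ to a term that inspects its arguments of type $\iota$ and applies the corresponding log letter, a unary constant, to its evidence argument. Leave $\lambda$, $\mu$ and evidence application unchanged.

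The result is closed and simply typed. Its head reduction follows that of Lemma 4, with each cell replaced by its datum and one branch for each colour at each allocation. So the branches of its Böhm tree are exactly the logs, the direction taken at $\mathsf{alloc}$ giving the colour. MSO can say that some branch satisfies $\varphi$. ∎

**Theorem 4 (Rescaling).** *No rescaling query of a two-counter program has a proof.*

The proof is in Appendix B. The idea is that a sweep pops one stack while pushing another, so the log lets us compare words written on the two. If stacks of different gain share only a negligible part, we can write successive configurations of a Turing machine on them. If they share a substantial part, we can compare a word with a shifted copy of itself, and so check an entire computation. Either way, Lemma 5 would decide halting.

This completes Theorem 1. It also shows that the two extensions proposed for $\Phi_D$ do add strength, although $\Phi_D$ does not need them.

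**Corollary 1.** *The query $D\ Z\ (S\ Z)$ has no first-order proof from $\Phi_{Dbl}$. It has one if formulas are taken modulo the equations*
$$\mathit{App}\ \mathit{One}\ x=S\ x,\qquad \mathit{App}\ (\mathit{Twice}\ a)\ x=\mathit{App}\ a\ (\mathit{App}\ a\ x).$$
*It also has one if quantifiers may range over term contexts.*

*Proof.* The query rescales, so Theorem 4 applies. For the positive part, write $a\cdot x$ for $\mathit{App}\ a\ x$, and put
$$H(a)=\forall x\,y.\ D\ x\ (a\cdot(a\cdot y))\Rightarrow D\ (a\cdot x)\ y .$$
Then $\kappa_1:H(\mathit{One})$. If $g:H(a)$, then $\lambda\alpha.\,g\,(g\,\alpha):H(\mathit{Twice}\ a)$. Hence
$$\mu f.\,\lambda g.\ \kappa_2\,\big(g\,(f\,(\lambda\alpha.\,g\,(g\,\alpha)))\big)\;:\;\forall a.\ H(a)\Rightarrow D\ Z\ (a\cdot Z),$$
and applying this to $\kappa_1$ proves the query. For contexts, read $a\cdot x$ as application, $\mathit{One}$ as $S$, and $\mathit{Twice}\ a$ as $\lambda x.\,a\,(a\,x)$. ∎

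## 6 Related Work

*Corecursive resolution.* The calculus and the program $\Phi_D$ come from [7]. Theorem 2 confirms the belief expressed there that no Horn lemma proves $D\ Z\ Z$. Theorem 3 shows that the intuitionistic lemmas which that paper lists as future work already suffice. Farka et al. [5] prove coinductive soundness and give incompleteness examples for the Horn calculus. Basold et al. [1] develop coinductive uniform proofs with hereditary Harrop formulas, and Komendantskaya et al. [10] show that cut cannot be eliminated from a related sequent calculus. Their lower bound concerns cut-free proofs, whereas Theorem 4 allows cuts of every order.

*Second-order evidence.* The closest work is Fu's system $\mathbf F_2^\mu$ [6], which quantifies over term contexts and represents the run of $\Phi_D$. The positive half of Corollary 1 follows his style of proof. Fu also erases evidence to the simply typed calculus with fixed points, in order to decide productivity. Erasure alone cannot give Theorem 4, since the evidence in Corollary 1 is simply typed. Our translation keeps the identity of the terms.

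*Quantified constraints.* Premises of the form used in Theorem 3 were proposed for type classes by Hinze and Peyton Jones [8] and developed by Bottu et al. [2]. Here they occur only in the lemma, and the program remains Horn.

*Non-looping non-termination.* Emmes et al. [3] detect non-looping reductions using parametrised families of terms, and Endrullis and Zantema [4] use regular invariants. The name *bouncer* is borrowed from the analogous class of Turing machines in the busy beaver literature [16]. These methods give sufficient conditions for divergence. Theorem 1 gives an exact condition for the existence of first-order evidence.

*Higher-order model checking.* Lemma 5 rests on [13, 15]. Flagging one nondeterministically chosen cell, as in Appendix B, adapts Kobayashi's way of tracking dynamically created resources [9]. Making the step relation of a deterministic machine symmetric is due to Post [14]. The $\lambda$-lifting used in Theorem 2 is standard [11].

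## 7 Conclusion and Future Work

We have determined which diverging queries of two-counter programs have first-order corecursive proofs. Loops need only atomic lemmas, bouncers need order $2$, and higher orders add nothing. The boundary passes between $\Phi_D$ and a program that differs from it in the position of one symbol. The classification is not a decision procedure: it applies to queries known to diverge, and two-counter programs simulate Turing machines.

**Future Work** The heap semantics does not depend on there being two counters, but the analysis of runs does. We do not know the right classification for three counters, or for clauses that copy a counter. The lower bound also does not cover a logic with a built-in equality predicate, since equal numerals need not be the same cell. It would be interesting to know whether such a predicate, without new function symbols, proves any rescaling query.

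## A Proof of Lemma 2

No configuration repeats, since a repetition is a loop. So the larger counter tends to infinity, and a sufficiently late configuration cannot have both counters below a given bound.

*Each counter is low infinitely often.* Suppose both are eventually high. Dickson's lemma gives two late configurations with the same state, the second componentwise at least the first. By (Shift) the query loops.

Suppose instead that one counter is eventually high and the other is low infinitely often. Then infinitely many configurations have the same state and the same low value. In two of them the high counter does not decrease from the earlier to the later, and (Shift) again gives a loop.

Hence there are infinitely many sweeps, the late ones alternate in direction, and $W_k\to\infty$.

*Sweeps.* While both counters are high, the state determines the next clause and state. So an excursion of more than $2|Q|+1$ steps consists of at most $|Q|+1$ steps followed by repetitions of a simple cycle. None of its steps is a reset, because the prefix and a full traversal of the cycle leave both counters high.

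A sweep of bounded length ends with both counters bounded, so late sweeps are long. The source goes from $W_k$ to a low value without a reset, so the cycle lowers it. The target starts low and ends arbitrarily large, so the cycle raises it.

*Turns.* An excursion that starts and ends with the same counter low has bounded length. That counter is bounded when the cycle is entered. If the cycle lowers it, it becomes low after boundedly many traversals. Otherwise it becomes low during the first traversal or not at all.

A late turn consists of such excursions, with the target high throughout. So the source is bounded during the turn. While the target is high, the pair (state, value of the source) determines the next such pair. If a pair repeated within the turn, the source would stay bounded until the target next became low. Both counters would then be bounded, which is impossible late in the run. So turns have bounded length.

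This proves (1). Part (2) follows because, apart from boundedly many steps, a phase repeats a single cycle.

*Part (3).* Take two late phases with the same $s_k$ and with source values $W\le W'$ congruent modulo $N$. They have the same prefix and the same cycle, hence the same ratio $r$. The second performs $(W'-W)/p$ extra traversals. It therefore ends its sweep with the same state and source value as the first, and with a target larger by $r(W'-W)$.

From then on the pairs (state, value of the source) agree as long as both targets are high. A turn has bounded length and is followed by a long sweep, inside which neither counter is low. So both turns end after the same number of steps, in the same $s_{k+1}$, having changed the target by the same amount. ∎

## B Proof of Theorem 4

Suppose a rescaling query has a proof, and fix its cell run. We reduce an undecidable problem to the problem of Lemma 5. The program, the proof and finitely many constants describing the run are fixed. Only the instance of the undecidable problem varies.

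### B.1 The Undecidable Problem

An instance consists of an alphabet $\Sigma$, regular languages $\mathit{In},\mathit{Fin}\subseteq\Sigma^+$, and a reflexive, symmetric relation $R$ between words of equal length that is regular as a language over $\Sigma\times\Sigma$. A *solution* is a sequence $X_0,\dots,X_T$ with $T\ge1$ such that
$$X_0\in\mathit{In},\qquad X_T\in\mathit{Fin},\qquad (X_i,X_{i+1})\in R\ \text{ for all } i<T.$$

Solvability is undecidable. Given a deterministic Turing machine, let $\mathit{In}$ contain its initial configuration with any amount of blank padding, and let $\mathit{Fin}$ contain its halting configurations. Let $R$ relate words that are equal or are one step apart, in either direction. By determinism, whether the machine halts from a configuration is invariant under $R$. So there is a solution exactly when the machine halts.

### B.2 Reading the Stacks

Let $c_k$ consist of the cells of depth greater than $d$ on the stack of the source at the start of phase $k$. Each cell of $c_k$ is popped during sweep $k$, when the source first falls below its depth. Each cell of $c_{k+1}$ is pushed during phase $k$, when the target last rises to its depth. We call these events *the pops of $c_k$* and *the pushes of $c_{k+1}$*.

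These events are MSO-definable in the log. The log shows the clauses and which counters are low, so it defines the states, sweeps and phases after the fixed discarded prefix. By Lemma 2(2), within a phase the source never exceeds an earlier value by more than a constant, and the target never exceeds a later value by more than a constant. A finite automaton reading the sweep forwards can therefore recognise the pops, and one reading the phase backwards can recognise the pushes. By Lemma 4, the log gives the colour of the cell involved in each event.

Give the cell of depth $i$ in $c_k$ the *coordinate* $i/W_k$ if $k$ is even, and $1-i/W_k$ if $k$ is odd. By Lemma 2(2), a cell of $c_k$ or $c_{k+1}$ with coordinate $\xi$ has its event in phase $k$ at time
$$(1-\xi)\,\tau_k+O(1)\quad(k\text{ even}),\qquad\qquad \xi\,\tau_k+O(1)\quad(k\text{ odd}).\tag{4}$$

Our colours will be tuples whose components, called *tracks*, hold a letter or are blank. A *word on $c_k$* is a selection of cells of $c_k$ with their letters on one track, read in order of coordinate.

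Take a word on $c_k$ and a word on $c_{k+1}$. List the pops of the first and the pushes of the second in order of time, breaking ties in a fixed way. Call the words *aligned* if this list splits into consecutive pairs, each containing one pop and one push. In that case the words have equal length, and paired letters have equal positions. So, for MSO-definable selections, MSO can state that the two words are aligned and belong to a given regular relation. Equation (4) gives the following property.

**(Align)** Fix distinct $\xi_1,\dots,\xi_n\in(0,1)$. If words on $c_k$ and $c_{k+1}$ both occupy coordinates $\xi_1+o(1),\dots,\xi_n+o(1)$ as $k\to\infty$, then they are aligned for all large $k$.

We do not know how the proof shares cells between stacks, so there are two cases. Call $k$ an *$(\ell,\varepsilon)$-overlap* if $g_{k+\ell}\ne g_k$ and the stacks $c_k$ and $c_{k+\ell}$ have a common cell of depth at least $\varepsilon W_k$.

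### B.3 Case 1: For All Even $\ell>0$ and All $\varepsilon>0$, There Are Finitely Many Overlaps

Use two tracks. Let $w_i$ be the word formed by all non-blank letters on track $i \bmod 2$ of $c_i$. The sentence $\varphi$ says that there are phases $k<k'$ such that:

- $w_k\in\mathit{In}$ and $w_{k'}\in\mathit{Fin}$;
- for $k\le i<k'$, the words $w_i$ and $w_{i+1}$ are aligned and related by $R$.

If some colouring satisfies $\varphi$, then $w_k,\dots,w_{k'}$ is a solution.

Conversely, let $X_0,\dots,X_T$ be a solution, with words of length $n$. For a product $g$ of ratios and their inverses, let $\|g\|$ be the least number of factors needed. Only finitely many $g$ have $\|g\|<T$. So by Lemma 3(2) there is an $L$ such that every $k$ has some $k'\in(k,k+L]$ with $\|g_{k'}/g_k\|\ge T$.

Take $k$ large, and put $\xi_j=j/(n+1)$. For $k\le i\le k'$, write the word
$$X_{\min(T,\ \|g_i/g_k\|)}$$
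on track $i\bmod2$ of $c_i$, placing its $j$-th letter at depth
$$\lfloor\xi_j\,W_k\,g_i/g_k\rfloor\quad(i\text{ even}),\qquad\qquad \lfloor(1-\xi_j)\,W_k\,g_i/g_k\rfloor\quad(i\text{ odd}).$$
Leave everything else blank. Since $i-k\le L$, we have $W_i=W_k\,g_i/g_k+O(1)$. So this letter has coordinate $\xi_j+o(1)$.

We check that these instructions do not interfere. The quotients $g_i/g_k$ lie in a finite set independent of $k$. So there is an $\varepsilon>0$, independent of $k$, such that all the chosen depths exceed $\varepsilon\max_{k\le i\le k'}W_i$. For large $k$, the case hypothesis shows that a cell chosen for $c_i$ lies in no stack of the interval with the same parity and a different gain. If it lies in a stack with the same parity and the same gain, it is chosen for that stack too, with the same letter. Stacks of the other parity use the other track.

So the colouring is well defined, and each $w_i$ is exactly the word written on $c_i$. Consecutive words are aligned by (Align). Their indices in the solution differ by at most one, so they are related by $R$. Finally, $w_k=X_0$ and $w_{k'}=X_T$. Thus $\varphi$ holds.

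### B.4 Case 2: For Some Even $\ell>0$ and Some $\varepsilon>0$, There Are Infinitely Many Overlaps

Infinitely many of these overlaps $k$ have the same parity and the same quotient $\lambda=g_{k+\ell}/g_k\ne1$. Discarding one phase if necessary, assume that they are even. We read words by increasing coordinate if $\lambda>1$, and by decreasing coordinate if $\lambda<1$.

Use tracks $0,\dots,\ell-1$ over $\Sigma\cup\{\#\}$, and one further bit, the *flag*. The sentence $\varphi$ says that exactly one allocated cell is flagged, and that there is an even $k$ with the following properties.

1. Both $c_k$ and $c_{k+\ell}$ contain a flagged cell.
2. The non-blank letters on track $0$ of $c_k$, at depths less than that of the flag, form a word $w=X_0\#X_1\#\cdots X_T\#$. Here $T\ge1$, every $X_i\in\Sigma^+$, $X_0\in\mathit{In}$ and $X_T\in\mathit{Fin}$.
3. Let $w_0$ be $w$ without its last block, as a word on $c_k$. For $0<i<\ell$, let $w_i$ be the word on track $i$ of $c_{k+i}$. Let $w_\ell$ be the word on track $0$ of $c_{k+\ell}$ at depths less than that of the flag, without its first block. Then consecutive words $w_i,w_{i+1}$ are aligned, and
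$$(w_0,w_1)\in\big(R\cdot(\#,\#)\big)^*,\qquad w_1=w_2=\cdots=w_\ell .$$

Since $\ell$ is fixed, this is an MSO sentence.

Suppose some colouring satisfies $\varphi$. The flagged cell is unique and the heap is a tree, so $c_k$ and $c_{k+\ell}$ have the same cells at smaller depths. Hence
$$w_0=X_0\#\cdots X_{T-1}\#,\qquad w_1=w_\ell=X_1\#\cdots X_T\#,$$
and property 3 says that $X_0,\dots,X_T$ is a solution.

Conversely, take a solution, and let $n=|X_0|+1$. Choose $\eta>0$ so small that
$$\xi_j=\eta\,\lambda^{j/n}<\varepsilon\qquad\text{for }1\le j\le(T+1)n .$$
These numbers are distinct, and $\xi_{j+n}=\lambda\,\xi_j$. Take a large overlap $k$ of the chosen kind, and colour as follows.

- Flag the common cell of depth $\lfloor\varepsilon W_k\rfloor$.
- Write the $j$-th letter of $X_0\#\cdots X_T\#$ on track $0$ of the common cell of depth $\lfloor\xi_jW_k\rfloor$.
- For $0<i<\ell$, write $X_1\#\cdots X_T\#$ on track $i$ of $c_{k+i}$, at the cells whose coordinates are nearest to $\xi_1,\dots,\xi_{Tn}$.

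Leave everything else blank. Each track is written only once, so there is no interference.

Since $W_{k+\ell}=\lambda W_k+O(1)$, letter $j+n$ of $w$ has coordinate $\xi_{j+n}/\lambda+o(1)=\xi_j+o(1)$ in $c_{k+\ell}$. So all of $w_0,\dots,w_\ell$ occupy the coordinates $\xi_1,\dots,\xi_{Tn}$ up to $o(1)$. They are aligned by (Align), and the remaining conditions hold by construction. Thus $\varphi$ holds.

In both cases $\Gamma$ and $\varphi$ are computable from the instance, and some colouring satisfies $\varphi$ exactly when the instance has a solution. Lemma 5 would then decide solvability, a contradiction. ∎
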